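\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mc}{\mathcal}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\kb}{\mathbf{k}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\ep}{\epsilon}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Qt}{\tilde{Q}}
\newcommand{\Qn}{\tilde{Q}_{\nb}}
\newcommand{\qe}{\tilde{q}_{\ep}}
\newcommand{\weak}{\stackrel{\rm D}{\to}}
\newcommand{\prob}{\stackrel{\rm P}{\to}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Asymptotic normality and optimal rates for estimators of entropy-type integral functionals of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Integrals of homogeneous polynomials of degree $k$ in two densities can be estimated by counting $k$-tuples of $\ep$-close observations. K\"allberg and Seleznjev proved that these estimators are asymptotically normal for $k=2$ and densities in $L_3$. We prove a studentized limit theorem for every $k$, for densities in $L_{2k-2}$, and for all radii $\ep\to0$ with $n^k\ep^{d(k-1)}\to\infty$. Neither the integrability exponent nor the range of radii can be improved. For one sample, normality holds for every distribution without atoms. We also find the minimax exponent under an $L_2$-H\"older condition of order $\alpha\le1$ and an $L_r$-bound, for all $r>k$. For bounded densities and $\alpha<d/4$, the minimax rate is $n^{-2k\alpha/(4\alpha+(k-1)d)}$, and the same estimators attain it.
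\end{abstract}

\noindent\emph{AMS 2020 subject classification:} 62G05, 62G10, 62G20, 60F05, 94A17

\section{Introduction}
Consider random vectors $X$ and $Y$ in $R^d$ with distributions $\mc P_X,\mc P_Y$ and densities $p_X,p_Y$. Many measures of uncertainty and dissimilarity are built from the R\'enyi entropy functionals
\[
q_\kb=q_{k_1,k_2}:=\int_{R^d}p_X(x)^{k_1}p_Y(x)^{k_2}dx,\qquad k:=k_1+k_2\ge2,
\]
where $k_1,k_2$ are non-negative integers. Among them are the R\'enyi entropy $\log(q_{k,0})/(1-k)$ and the density power divergence (Basu et al., 1998)
\[
D_k:=\frac1{k-1}q_{k,0}-\frac k{k-1}q_{1,k-1}+q_{0,k}.
\]
To treat such quantities together, fix $k\ge2$ and $\ab=(a_0,\ldots,a_k)\ne0$, and define the polynomial functional
\[
q=q(\ab):=\int_{R^d}\Phi(p_X(x),p_Y(x))dx,\qquad \Phi(z_1,z_2):=\sum_{j=0}^ka_jz_1^{k-j}z_2^j .
\]

K\"allberg and Seleznjev (2012) estimate $q$ by counting $\ep$-close observations in samples of sizes $n_1$ and $n_2$, with $n:=n_1+n_2$. Their main result (Theorem 2 there, with a studentized version in Theorem 4) is asymptotic normality for $k=2$ and $n^2\ep^d\to\infty$. It requires densities in $L_3$, a constant ratio $n_1/n$, a limit for $n\ep^d$, and a non-degenerate linear part if this limit is infinite. They leave the optimality of their rates open. In this paper, we prove the following for the same estimators.
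\begin{itemize}
\item The studentized estimator is asymptotically normal for every $k$ if $p_X,p_Y\in L_{2k-2}$ and $n^k\ep^{d(k-1)}\to\infty$ (Theorem \ref{th:main}). A mild non-triviality condition is used, but the linear part may vanish. For $k=2$, this replaces $L_3$ by $L_2$.
\item The exponent $2k-2$ is sharp. For each smaller $r>1$, we find exactly the radii for which normality holds throughout $L_r$ when the linear part is non-degenerate (Theorems \ref{th:main} and \ref{th:sharp}). For one sample, no density is needed at all (Theorem \ref{th:one}).
\item Under the $L_2$-H\"older condition used by those authors, the estimator is minimax rate optimal for $k=2$, for all $k$ if the densities are bounded, and in an explicit range of $L_r$-classes. For the other $r>k$, we obtain the minimax exponent (Theorem \ref{th:minimax}).
\end{itemize}

K\"allberg et al.\ (2012) introduced the estimators for general $k$. They proved normality for bounded densities with finitely many discontinuities, when $n\ep^d\to\infty$ and the linear part dominates. Limit theorems for one-sample $U$-statistics with varying kernels are due to Jammalamadaka and Janson (1986) for $k=2$, and to Bhattacharya and Ghosh (1992) and D\"obler and Peccati (2019) for general $k$. Counts of close tuples from a bounded density are well understood; see also Penrose (2003, Ch.\ 3) and, for Poisson samples, Lachi\`eze-Rey and Peccati (2013). Our Lemma \ref{lem:clt} is an analogue for order $k$ of Theorem 2.1 of Jammalamadaka and Janson, and for $k=2$ our normal limits are close to what their criterion gives. The main new case is $k\ge3$. We use the Poisson coupling of Dynkin and Mandelbaum (1983), a route that D\"obler and Peccati mention but do not pursue, and the diagram formula in the form given by Last et al.\ (2014).

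For compactly supported densities that satisfy a pointwise H\"older condition of order $\alpha<d/4$, the minimax rate for integrals of powers is $n^{-4\alpha/(4\alpha+d)}$, whatever the power (Bickel and Ritov, 1988, Birg\'e and Massart, 1995, Kerkyacharian and Picard, 1996, Tchetgen et al., 2008). We show that, when smoothness is measured in $L_2$, the rate depends on $k$ and is slower for $k\ge3$. Goldenshluger and Lepski (2022a,b) obtain minimax rates for the norm $q_{k,0}^{1/k}$ over Nikolskii classes bounded in $L_r$, $r\ge2k-1$. Their problem is hardest at densities of small norm, and its rates differ from ours.

We use the following notation. Let $X_1,\ldots,X_{n_1}$ and $Y_1,\ldots,Y_{n_2}$ be independent i.i.d.\ samples from $\mc P_X$ and $\mc P_Y$. All limits are taken along a sequence of pairs $\nb=(n_1,n_2)$ such that $n\to\infty$, the ratio $n_1/n$ stays away from $0$ and $1$, and $\ep=\ep(\nb)\to0$. The open Euclidean ball $B_\ep(x)$ has volume $b=b(\ep)\asymp\ep^d$, and
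\[
\tau_s:=(n^sb^{s-1})^{-1/2},\qquad s=1,\ldots,k.
\]
Thus $\tau_k\to0$ means that $n^k\ep^{d(k-1)}\to\infty$. The letters $c,C$ denote positive constants that do not depend on $\nb$ or $\ep$. In one-sample statements, we put $\mc P_Y=\mc P_X$ and $n_2=n_1$.

Section \ref{sec:qk} defines the estimators and treats consistency and the one-sample case. Section \ref{sec:q} contains the results for $q(\ab)$, and Section \ref{sec:app} gives applications. All proofs are in Section \ref{sec:proofs}.

\section{Estimation of the R\'enyi entropy functional $q_\kb$}\label{sec:qk}
A \emph{kernel of type} $(l,m)$ is a bounded measurable function $g(x_1,\ldots,x_l;y_1,\ldots,y_m)$, and its \emph{order} is $l+m$. Write $U(g)$ for the average of $g$ over all ordered choices of $l$ distinct observations from the first sample and $m$ from the second.

For $0\le j<k$, define a kernel of type $(k-j,j)$ by
\[
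\psi_j:=\frac{b^{1-k}}{k-j}\sum_{i=1}^{k-j}\mathbf 1\{\text{all $k$ arguments lie in }B_\ep(x_i)\}.
\]
Let $\psi_k$ be the function $\psi_0$ with $y$-arguments in place of $x$-arguments. The estimators of $q_{k-j,j}$ and $q$ are
\[
\Qt_{k-j,j,\nb}:=U(\psi_j),\qquad \Qn:=\sum_{j=0}^ka_jU(\psi_j).
\]
Put $\qe:=\Ex\Qn$ and $\sigma^2=\sigma_\nb^2:=\Var(\Qn)$.

Theorem 1 of K\"allberg and Seleznjev (2012) gives consistency under $L_{2k-1}$ and $\tau_k\to0$, or under $L_k$ and $n\ep^{d(k-1)}\to\infty$. The weaker assumption from each pair is enough.

\begin{theorem}\label{th:cons}
If $p_X,p_Y\in L_k(R^d)$ and $\tau_k\to0$, then $\Ex(\Qt_{\kb,\nb}-q_\kb)^2\to0$.
\end{theorem}

For studentization, we use the unbiased variance estimator (see, e.g., Wang and Lindsay, 2014)
\[
V_\nb:=\Qn^2-\sum_{i,j=0}^ka_ia_jU(\psi_i\otimes\psi_j),\qquad w_\nb:=|V_\nb|^{1/2},
\]
where $\otimes$ is the product in disjoint sets of arguments. It needs no second radius. Our limit theorems establish that
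\begin{equation}\label{AN}
(\Qn-\qe)/\sigma_\nb\weak N(0,1)\quad\text{and}\quad V_\nb/\sigma_\nb^2\prob1,
\end{equation}
and hence that $(\Qn-\qe)/w_\nb\weak N(0,1)$.

\begin{theorem}\label{th:one}
Let $\mc P_X$ be any distribution on $R^d$ without atoms, and let $\Qn=\Qt_{k,0,\nb}$. Then \eqref{AN} holds if and only if $n^kb^{k-1}\qe\to\infty$, i.e.\ the expected number of close $k$-tuples tends to infinity. In particular, \eqref{AN} holds whenever $\tau_k\to0$.
\end{theorem}

\section{Estimation of the polynomial functional $q(\ab)$}\label{sec:q}
For $l+m\le k$, define
\[
\Phi_{l,m}(x):=\sum_{j=m}^{k-l}a_j\binom{k-j}l\binom jm p_X(x)^{k-j-l}p_Y(x)^{j-m}.
\]
We exclude trivial second-order behaviour by assuming that
\begin{equation}\label{N}
p_X^lp_Y^m\Phi_{l,m}\ne0\ \text{ on a set of positive measure, for some $l+m=2$.}
\end{equation}
The three functions in \eqref{N} add up to $\binom k2\Phi(p_X,p_Y)$, so the condition holds whenever $q\ne0$. For $k=2$, it excludes only $a_0=a_2=a_1q_{1,1}=0$, as do K\"allberg and Seleznjev (2012). We call the linear part \emph{non-degenerate} if at least one of $\Phi_{1,0}(X)$ and $\Phi_{0,1}(Y)$ is not a.s.\ constant. Finally, let
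\[
\omega_r:=n^{-1}b^{-(k-1)/r},\qquad 1<r<\infty .
\]
The next theorem is our main result.

\begin{theorem}\label{th:main}
Assume \eqref{N} and $\tau_k\to0$. Then \eqref{AN} holds in each of the following cases:
\begin{itemize}
\item[(i)] $p_X,p_Y\in L_{2k-2}(R^d)$;
\item[(ii)] $p_X,p_Y\in L_r(R^d)$ and $\omega_r=O(\tau_k)$;
\item[(iii)] $p_X,p_Y\in L_r(R^d)$, $\omega_r=O(\tau_1+\tau_k)$, and the linear part is non-degenerate.
\end{itemize}
\end{theorem}

The conditions on the radius and on integrability are sharp.

\begin{theorem}\label{th:sharp}
\begin{itemize}
\item[(i)] If $p_X,p_Y\in L_k(R^d)$ and $\tau_k\not\to0$, then no affine normalization of $\Qn$ converges to $N(0,1)$.
\item[(ii)] Let $\tau_k\to0$, and let $\omega_r/(\tau_1+\tau_k)$ be unbounded. Then, for $q=q_{k-1,1}$, there are $p_X,p_Y\in L_r(R^d)$ such that \eqref{N} holds and the linear part is non-degenerate, but no affine normalization of $\Qn$ converges to $N(0,1)$.
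\end{itemize}
\end{theorem}
\noindent
Part (ii) applies, for example, to every $r<2k-2$ when $n\ep^d\asymp1$.

To centre at $q$, we need smoothness. For $0<\alpha\le1$ and $k<r\le\infty$, let $H^{(\alpha)}_{2,r}(K)$ consist of the densities $p$ with
\[
\|p\|_r\le K,\qquad \|p(\cdot+y)-p\|_2\le K|y|^\alpha,\quad y\in R^d.
\]
Put
\[
\kappa:=\frac{2\alpha}d,\qquad \gamma:=\kappa\,\frac{r-k}{r-2},\qquad
\nu:=\min\Big\{\frac12,\frac{k\gamma}{2\gamma+k-1}\Big\},\qquad b_*:=n^{-k/(2\gamma+k-1)},
\]
with $\gamma=\kappa$ for $r=\infty$. We use the condition
\begin{equation}\label{R}
(k-1)\min(2\gamma,1)\le(2k-1)(1-k/r),
\end{equation}
which can always be arranged; see Remark 1(ii).

\begin{theorem}\label{th:rate}
Let $p_X,p_Y\in H^{(\alpha)}_{2,r}(K)$. The constants below are uniform over this class.
\begin{itemize}
\item[(i)] The bias satisfies $|\qe-q|\le Cb^\gamma$.
\item[(ii)] If \eqref{R} holds and $b\asymp b_*$, then $\Ex(\Qn-q)^2\le Cn^{-2\nu}$.
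\item[(iii)] If \eqref{N} and \eqref{R} hold, $\tau_k\to0$, and $b=o(b_*)$, then $(\Qn-q)/w_\nb\weak N(0,1)$.
\end{itemize}
\end{theorem}

Define the minimax risk
\[
\mc R_\nb:=\inf_{\hat q}\ \sup_{p_X,p_Y\in H^{(\alpha)}_{2,r}(K)}\big(\Ex(\hat q-q)^2\big)^{1/2},
\]
where the infimum is over all estimators based on the two samples.

\begin{theorem}\label{th:minimax}
Let $\ab\ne0$, $K>0$, $0<\alpha\le1$, and $k<r\le\infty$.
\begin{itemize}
\item[(i)] If $k=2$, or $r=\infty$, or $\kappa(2r-k)<r-2$, then $\mc R_\nb\asymp n^{-\nu}$. This rate is attained by $\Qn$ with $b\asymp b_*$.
\item[(ii)] In all other cases, $\mc R_\nb=n^{-\nu^*+o(1)}$. Here $\nu^*=1/2$ for $\kappa\ge1$, while for $\kappa<1$,
\[
\nu^*=\min\Big\{\frac12,\frac{\kappa(\bar r-k)}{\bar r-2-\kappa}\Big\},\qquad \bar r:=\max\Big\{r,\frac2{1-\kappa}\Big\}.
\]
\end{itemize}
\end{theorem}

\noindent\textbf{Remark 1.} (i) For $k=2$, densities in $L_3$, and $n_1/n\to\rho$, formula \eqref{hoef} below gives $\sigma^2=(\zeta+o(1))/n+(\eta+o(1))/(n^2\ep^d)$, with the constants $\zeta,\eta$ of K\"allberg and Seleznjev (2012). So Theorem \ref{th:main}(i) contains their Theorem 2. It also proves the claim in their Remark 1(i) that $n_1/n$ need not be constant.

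\smallskip\noindent
(ii) Smoothness itself gives integrability:
\begin{equation}\label{emb}
H^{(\alpha)}_{2,r}(K)\text{ is bounded in }L_t(R^d)\text{ if }2\le t<\infty\text{ and }1-2/t<\kappa .
\end{equation}
This is Nikolskii's embedding. Indeed, consecutive dyadic averages of $p$ on cubes of volume about $v$ differ by $O(v^{\kappa/2})$ in $L_2$, hence by $O(v^{\kappa/2-1/2+1/t})$ in $L_t$, and these bounds are summable. Now \eqref{R} holds if $r\ge2k-1$. It holds strictly if $\kappa\le1-2/r$, because then $\gamma\le1-k/r$. By \eqref{emb}, we can therefore always increase $r$ and $K$ until \eqref{R} holds.

\smallskip\noindent
(iii) Theorem \ref{th:sharp}(ii) concerns the class $L_r$; it does not say that normality fails for each pair outside $L_{2k-2}$. Theorem \ref{th:minimax}(ii) gives only the exponent. For $\kappa<1$, its proof uses a different estimator, for which we claim no limit law.

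\section{Applications}\label{sec:app}
\subsection{Estimation of divergence}
For $q=D_k$, we have $p_X^2\Phi_{2,0}=(k/2)p_X^k$, so \eqref{N} always holds. Write $\hat D_{k,\nb}$ for the corresponding $\Qn$. Under the other conditions of Theorem \ref{th:rate}(iii), the pivot $(\hat D_{k,\nb}-D_k)/w_\nb$ gives asymptotic confidence intervals for every integer $k\ge2$. They are valid both for $p_X=p_Y$ and for $p_X\ne p_Y$.

\subsection{The two-sample problem}
To test $H_0:p_X=p_Y$ a.e., let $T_\nb:=\hat D_{k,\nb}/w_\nb$.

\begin{proposition}\label{test}
Let $p_X,p_Y\in L_{2k-2}(R^d)$ and $\tau_k\to0$. Then $T_\nb\weak N(0,1)$ under $H_0$, and $T_\nb\prob\infty$ otherwise.
\end{proposition}
\noindent
For $k=2$, K\"allberg and Seleznjev (2012) prove such a result in $L_3$. They state without proof that $L_2$ suffices when $n\ep^d\to\infty$. Here $L_2$ suffices whenever $n^2\ep^d\to\infty$.

\subsection{Estimation of R\'enyi entropy}
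Let $h_\kb:=\log(q_\kb)/(1-k)$ and $H_{\kb,\nb}:=\log(\max(\Qt_{\kb,\nb},1/n))/(1-k)$.

\begin{proposition}\label{ent}
If $q=q_\kb>0$ and the conditions of Theorem \ref{th:rate}(iii) hold, then
\[
(k-1)\Qt_{\kb,\nb}(H_{\kb,\nb}-h_\kb)/w_\nb\weak N(0,1).
\]
\end{proposition}

\section{Proofs}\label{sec:proofs}
We use four properties of $\psi_j$. It takes values in $[0,b^{1-k}]$. It vanishes if the set of its arguments has diameter at least $2\ep$. It equals $b^{1-k}$ if that diameter is less than $\ep$. Its Lebesgue integral over any $k-1$ arguments is $1$.

For a kernel $g$ of type $(l,m)$, let $\|g\|$ be its norm in $L_2(\mc P_X^l\times\mc P_Y^m)$. Let $A_i$ integrate out the $i$th argument with respect to its distribution, and put $g^\circ:=\prod_i(1-A_i)g$. We call $g$ \emph{canonical} if $g=g^\circ$. Let $\psi_{j,l,m}$ be the kernel of type $(l,m)$ obtained from $\psi_j$ by integrating out the other arguments in this way, and put
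\[
g_{l,m}:=\sum_{j=m}^{k-l}a_j\binom{k-j}l\binom jm\psi_{j,l,m}.
\]
Throughout, $s=l+m$, and sums over $(l,m)$ run over $1\le s\le k$. The Hoeffding decomposition (Lee, 1990) gives
\begin{equation}\label{hoef}
\Qn-\qe=\sum_{l,m}U(g^\circ_{l,m}),\qquad
\sigma^2=\sum_{l,m}\binom{n_1}l^{-1}\binom{n_2}m^{-1}\|g^\circ_{l,m}\|^2 .
\end{equation}
Decompose both factors of $\psi_i\otimes\psi_j$ in the same way. The terms with a constant factor contribute $\qe^2+2\qe(\Qn-\qe)$ to the double sum in $V_\nb$. Hence
\begin{equation}\label{Vdec}
V_\nb=(\Qn-\qe)^2-\sum_{l,m}\sum_{l',m'}U(g^\circ_{l,m}\otimes g^\circ_{l',m'}).
\end{equation}
Define $f_{l,m}:=g^\circ_{l,m}$ for $s=1$, and $f_{l,m}:=g_{l,m}$ for $s\ge2$. Each $f_{l,m}$ vanishes when two of its arguments are at distance $2\ep$ or more. Finally, let
\[
\delta:=\frac1n+\sup_x(\mc P_X+\mc P_Y)(B_{2\ep}(x)),\qquad J:=\frac1n\Big(\frac\delta b\Big)^{k-1}.
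\]
For distributions without atoms, $\delta\to0$. Otherwise there would be shrinking balls of mass at least $c$, their centres would be bounded by tightness, and a limit point would be an atom. Lemma \ref{lem:var}(i) and Lemma \ref{lem:clt} hold for all such distributions.

\begin{lemma}\label{lem:var}
For large $n$, the following hold.
\begin{itemize}
\item[(i)] $|f_{l,m}|\le Cb^{1-k}\delta^{k-s}$, $\ \|f_{l,m}-g^\circ_{l,m}\|\le k\sqrt\delta\,\|f_{l,m}\|$, and $\|f_{l,m}\|^2\le Cn^s\sigma^2$.
\item[(ii)] If $\|p_X\|_r,\|p_Y\|_r\le K$, where $k\le r\le2k-1$, then $\sigma^2\le C(\tau_k^2+n^{-1}b^{1-(2k-1)/r})$, uniformly in the densities.
\item[(iii)] Under \eqref{N}, $\sigma\ge c(\tau_2+\tau_k)$. If the linear part is non-degenerate, then $\sigma\ge c\tau_1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first bound follows from the size and support of $\psi_j$. For $s\ge2$, the kernel $f=f_{l,m}$, as a function of one argument, is supported in a ball of radius $2\ep$. By the Cauchy--Schwarz inequality, $(A_if)^2\le\delta A_i(f^2)$, so
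\begin{equation}\label{avg}
\|A_if\|\le\sqrt\delta\,\|f\|.
\end{equation}
The operators $1-A_i$ are contractions, and $f-f^\circ=\sum_i\prod_{i'<i}(1-A_{i'})A_if$. This gives the second bound, which is trivial for $s=1$. The third follows from the second, \eqref{hoef}, and $\delta\to0$.

(ii) Let $p:=p_X+p_Y$ and $\bar p(x):=b^{-1}\int_{B_{2\ep}(x)}p$. If $x$ is the first argument of $g_{l,m}$, then $|g_{l,m}|\le Cb^{1-s}\bar p(x)^{k-s}$, and $g_{l,m}=0$ unless the other arguments lie in $B_{2\ep}(x)$. Therefore
\begin{equation}\label{varup}
\sigma^2\le C\sum_{s=1}^k\tau_s^2\int p\,\bar p^{\,2k-s-1}
\le C\Big(\tau_1^2\int p\,\bar p^{\,2k-2}+\tau_k^2\int p\,\bar p^{\,k-1}\Big),
\end{equation}
since $\tau_s^2\bar p^{\,2k-s-1}$ is a geometric sequence in $s$. We have $\|\bar p\|_t\le2^d\|p\|_t\le C$ for $1\le t\le r$, and $\bar p\le Cb^{-1/r}$. By H\"older's inequality, the last two integrals in \eqref{varup} are at most $Cb^{-(2k-1-r)/r}$ and $C$.

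(iii) Let $x$ be a Lebesgue point of both densities. Then $p_X(x+\ep\,\cdot)$ and $p_Y(x+\ep\,\cdot)$ converge to constants in $L_1(B_2(0))$, and the same holds for their tensor products. Fix one argument of $\psi_j$ at $x$ and integrate out the others. By the properties of $\psi_j$, the result tends to the product of the densities of those other arguments at $x$.

Suppose that $s\ge2$ and that $p_X^lp_Y^m\Phi_{l,m}$ is not a.e.\ zero. Let $l\ge1$; the case $l=0$ is symmetric. Integrating over all arguments but the first and using the Cauchy--Schwarz inequality, we get, for $\mc P_X$-a.e.\ $x$,
\[
b^{s-1}A_2\cdots A_s(g_{l,m}^2)(x)\ge\frac{(A_2\cdots A_sg_{l,m}(x))^2}{\bar p(x)^{s-1}}
\to\frac{(p_X^{l-1}p_Y^m\Phi_{l,m})(x)^2}{(2^dp(x))^{s-1}}.
\]
Fatou's lemma gives $\|g_{l,m}\|^2\ge cb^{1-s}$, so $\sigma\ge c\tau_s$ by (i). Under \eqref{N}, this applies with $s=2$. It also applies with $s=k$, because \eqref{N} forces $a_jp_X^{k-j}p_Y^j$ to be non-zero on a set of positive measure for some $j$.

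For $s=1$, we have $g_{l,m}\to\Phi_{l,m}$ a.e. Apply Fatou's lemma to $2\|g^\circ_{1,0}\|^2=\Ex(g_{1,0}(X_1)-g_{1,0}(X_2))^2$ and to the same expression for $g_{0,1}$.
\end{proof}

\begin{lemma}\label{lem:clt}
If $J=o(\sigma)$, then \eqref{AN} holds.
\end{lemma}

\begin{proof}
\emph{Step 1: Poisson coupling.} Extend both samples to infinite sequences. Let $N_1,N_2$ be independent Poisson variables with means $n_1,n_2$, independent of the samples. The points $(X_i,1)$, $i\le N_1$, and $(Y_i,2)$, $i\le N_2$, form a Poisson process on $R^d\times\{1,2\}$. Its intensity $\mu$ equals $n_1\mc P_X$ and $n_2\mc P_Y$ on the two copies of $R^d$.

Regard a kernel $g$ of type $(l,m)$ as a function on this space that vanishes unless its arguments have the prescribed marks. Put $I(g):=n_1^{-l}n_2^{-m}I_s(g)$, where $I_s$ is the multiple Wiener--It\^o integral. Then
\begin{equation}\label{iso}
\Ex I(g)=0,\qquad \Ex I(g)^2\le Cn^{-s}\|g\|^2 .
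\end{equation}
If $g$ is canonical, all compensating terms vanish, and $I_s(g)$ is the sum of $g$ over tuples of distinct Poisson points. Compare it with the corresponding sum for the sample sizes $n_1,n_2$. Given $N_1,N_2$, terms with different index sets are orthogonal. The expected number of index sets that occur in just one of the two sums is $O(n^{s-1/2})$. The normalizing factors in $U$ and $I$ have ratio $1+O(1/n)$. Hence, for canonical $g$,
\begin{equation}\label{couple}
\Ex(U(g)-I(g))^2\le Cn^{-s-1/2}\|g\|^2 .
\end{equation}
Define
\[
G:=\sum_{l,m}I(f_{l,m}),\qquad W:=\sum_{l,m}\sum_{l',m'}I(f_{l,m}\otimes f_{l',m'}).
\]
A tensor product of canonical kernels is canonical, and $\|g\otimes g'\|=\|g\|\|g'\|$. Apply \eqref{couple} to the terms in \eqref{hoef} and \eqref{Vdec}. Then replace each $g^\circ_{l,m}$ by $f_{l,m}$, using \eqref{iso} and Lemma \ref{lem:var}(i). This gives
\begin{equation}\label{approx}
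\Ex(\Qn-\qe-G)^2=o(\sigma^2),\qquad \Ex|V_\nb-(G^2-W)|=o(\sigma^2).
\end{equation}
In particular, $\Ex G^2\sim\sigma^2$.

\emph{Step 2: connected diagrams.} Given kernels $f_1,\ldots,f_M$, arrange their arguments in $M$ rows. A \emph{diagram} is a partition of all arguments into blocks of size at least two, each meeting every row at most once. Its value is found by identifying the arguments within each block and integrating $f_1\otimes\cdots\otimes f_M$ with respect to $\mu$ in each resulting variable. The diagram is \emph{connected} if the incidence graph of rows and blocks is connected.

By Theorem 3.1 of Last et al.\ (2014), for bounded kernels and finite $\mu$, the moment $\Ex\prod_iI_{s_i}(f_i)$ is the sum of the values of all diagrams. The joint cumulant is the sum over connected diagrams. That theorem is stated for symmetric kernels, but neither side changes under symmetrization. Below, values include the normalizing factors from $I(\cdot)$.

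Let $M\ge3$, and take $f_1,\ldots,f_M$ among the $f_{l,m}$. We claim that every connected diagram satisfies
\begin{equation}\label{diag}
|\text{value}|\le C_M\sigma^2J^{M-2}.
\end{equation}
Number the kernels so that their orders satisfy $s_1\le\cdots\le s_M$. Put $S:=\sum_is_i$ and $t:=(s_1+s_2)/2$, and let $\beta$ be the number of blocks. Then
\begin{equation}\label{comb}
S-\beta-t\ge M-2 .
\end{equation}
For $t=1$, this holds because the connected incidence graph has $M+\beta$ vertices and $S$ edges. For $t>1$, we have $s_i\ge2$ for $i\ge2$, and $\beta\le S/2$ gives $S-\beta-t\ge\sum_{i\ge3}s_i/2\ge M-2$.

The value is zero unless the marks agree within each block. In that case, its modulus is at most $Cn^{\beta-S}\int\prod_i|f_i|$, where each of the $\beta$ variables has distribution $\mc P_X$ or $\mc P_Y$. By connectedness, the integrand vanishes outside the set $\Gamma$ on which all variables are within $2M\ep$ of each other. A ball of radius $2M\ep$ has probability at most $C_M\delta$. So Lemma \ref{lem:var}(i) gives
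\[
\int_\Gamma f_i^2\le C\delta^{\beta-s_i}\|f_i\|^2\le C\delta^{\beta-s_i}n^{s_i}\sigma^2 .
\]
Use the Cauchy--Schwarz inequality for $f_1f_2$, and the uniform bounds for $f_3,\ldots,f_M$. We obtain
\[
|\text{value}|\le Cn^{\beta-S}\sigma^2n^t\delta^{\beta-t}\prod_{i\ge3}b^{1-k}\delta^{k-s_i}
=C\sigma^2(b^{1-k}\delta^k)^{M-2}(n\delta)^{-(S-\beta-t)} .
\]
Since $n\delta\ge1$, inequality \eqref{comb} proves \eqref{diag}.

\emph{Step 3: conclusion.} By \eqref{diag}, every cumulant of $G/\sigma$ of order $M\ge3$ tends to zero. The method of moments gives $G/\sigma\weak N(0,1)$.

Next expand $\Ex(G^2-W)^2$ in diagrams with four rows. A tensor product in $W$ is a single kernel. So replacing a factor $G^2$ by $W$ removes exactly the diagrams in which its two rows share a block. By inclusion--exclusion, $\Ex(G^2-W)^2$ is the sum over the diagrams in which rows $1,2$ share a block and rows $3,4$ share a block. The disconnected ones have components $\{1,2\}$ and $\{3,4\}$, and they add up to $(\Ex G^2)^2$. As $\Ex W=0$, bound \eqref{diag} gives
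\[
\Var(G^2-W)\le C\sigma^2J^2=o(\sigma^4).
\]
Thus $(G^2-W)/\sigma^2\prob1$, and \eqref{AN} follows from \eqref{approx}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Lemma \ref{lem:var}(ii) with $r=k$ gives $\sigma^2\le C(\tau_k^2+\tau_k^{2/k})\to0$. Let $p_1,\ldots,p_k$ be the densities of the arguments of $\psi_j$, and let $\xi_2,\ldots,\xi_k$ be independent and uniform in $B_1(0)$. Then
\begin{equation}\label{mean}
\Ex U(\psi_j)=\Ex\int p_1(x)\prod_{i=2}^kp_i(x+\ep\xi_i)\,dx .
\end{equation}
This tends to $q_{k-j,j}$ by H\"older's inequality and the continuity of translations in $L_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:one}]
Suppose that $\qe/\tau_k^2\to\infty$. Wherever $\psi_0$ is positive, it is at least $b^{1-k}/k$. Thus $\|g_{k,0}\|^2\ge b^{1-k}\qe/k$, and Lemma \ref{lem:var}(i) gives $\sigma^2\ge c\tau_k^2\qe$. Hence $\tau_k^2=o(\sigma)$.

We check that $J=o(\sigma)$. By passing to subsequences, we may assume that $n\delta$ is bounded or tends to infinity. In the first case, $J=(n\delta)^{k-1}\tau_k^2=o(\sigma)$. In the second, covering a ball of radius $2\ep$ by smaller sets gives a set $D$ of diameter less than $\ep$ with $\mc P_X(D)\ge c\delta$. On $D$, we have $g_{1,0}\ge c(\delta/b)^{k-1}=cnJ$. Also $g_{1,0}=k\qe+f_{1,0}$, and \eqref{avg} yields
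\[
\binom k2\qe=\Ex g_{2,0}(X_1,X_2)\le\sqrt\delta\,\|g_{2,0}\|\le C\sqrt\delta\,n\sigma .
\]
Consequently,
\[
cnJ\le k\qe+\mc P_X(D)^{-1/2}\|f_{1,0}\|\le Cn\sigma\big(\delta^{1/2}+(n\delta)^{-1/2}\big)=o(n\sigma).
\]
Lemma \ref{lem:clt} now gives \eqref{AN}.

Conversely, let $\qe/\tau_k^2$ be bounded along a subsequence. There the non-negative integer $k\binom{n_1}kb^{k-1}\Qn$ has bounded mean. So the law of $\Qn$ has an atom of mass at least $c$, and no affine normalization has a continuous limit law.

For the last assertion, divide a fixed cube of probability at least $1/2$ into $O(1/b)$ cells $D$ of diameter less than $\ep$. By convexity, $\qe\ge b^{1-k}\sum_D\mc P_X(D)^k\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $p_X,p_Y\in L_r$ with $r<\infty$. H\"older's inequality and the absolute continuity of the integral of $(p_X+p_Y)^r$ give $\delta=1/n+o(b^{1-1/r})$. Hence
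\[
J\le C\tau_k^2+o(\omega_r).
\]
By Lemma \ref{lem:var}(iii), $\tau_k^2=o(\sigma)$. The same lemma gives $\omega_r=O(\sigma)$ in all three cases; for (i), note that $\omega_{2k-2}=\tau_2$. Now apply Lemma \ref{lem:clt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
(i) Each $U(\psi_j)$ is a deterministic multiple of a non-negative integer count, whose mean is $O(\tau_k^{-2})$ by \eqref{mean}. Along a subsequence these means are bounded. The law of $\Qn$ then has an atom of mass at least $c$, which excludes a continuous limit.

(ii) We choose a subsequence of sample sizes inductively. At stage $i\ge1$, let $n,n_2,\ep,b$ denote the values at that stage, with $\ep,b<1$. Put $c_i:=2^{-i-1}$ and
\[
m_i:=c_ib^{1-1/r},\qquad m_i':=1/n_2,\qquad v_i:=m_i'(m_i/b)^{k-1}\asymp c_i^{k-1}\omega_r .
\]
Let $E_0$ be a unit cube and $E_i$ a ball of radius $\ep/4$, with all these sets at mutual distance greater than $2$. Let $\mc P_X$ spread mass $m_i$ uniformly on one half of $E_i$, and let $\mc P_Y$ spread mass $m_i'$ uniformly on the other half. Both distributions spread their remaining mass uniformly on $E_0$.

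The earlier stages determine a bound $K_i\ge1$ for both densities on $E_0\cup\cdots\cup E_{i-1}$. With $m_0':=1$, choose stage $i$ so that
\[
v_i\ge iK_i^k(\tau_1+\tau_k),\qquad n_2m_i\ge i,\qquad m_i'\le m_{i-1}'/(i+1).
\]
This is possible by the assumptions, since $(nm_i)^{k-1}=c_i^{k-1}\omega_r/\tau_k^2$. As $m_i'\le m_i$, the set $E_i$ contributes at most $Cc_i^r$ to $\int(p_X^r+p_Y^r)$. So both densities belong to $L_r$. Moreover, $0<q_{k-1,1}<\infty$, which gives \eqref{N}. The variable $\Phi_{0,1}(Y)=p_X(Y)^{k-1}$ is positive on $E_0$ and zero elsewhere, so the linear part is non-degenerate.

Consider $\Qn$ at stage $i$. Only tuples within a single set $E_j$ contribute. The expected number of $Y$-observations in $\bigcup_{j>i}E_j$ tends to zero, so these sets contribute nothing with probability tending to one. The derivation of \eqref{varup}, for the kernel restricted to $\bigcup_{j<i}E_j$, shows that the contribution of the earlier sets has standard deviation at most $CK_i^k(\tau_1+\tau_k)=o(v_i)$.

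In $E_i$, all tuples are close. The number of $X$-observations there is $n_1m_i(1+o_P(1))$. The number of $Y$-observations converges in law to the Poisson distribution with mean $1$. So the contribution of $E_i$, divided by $v_i$, has the same Poisson limit. Thus an affine normalization of $\Qn$ has a Poisson limit along the subsequence. By the convergence of types theorem, none has a normal limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
(i) In \eqref{mean} and in $q_{k-j,j}$, replace each $p_i$ by $\min(p_i,u)$. For non-negative numbers,
\[
0\le\prod_iz_i-\prod_i\min(z_i,u)\le\sum_iz_i^k\mathbf 1\{z_i>u\}.
\]
So both quantities change by at most $Cu^{k-r}$ if $r<\infty$. The truncated functions, still denoted by $p_i$, satisfy the same H\"older condition.

Write $\Delta_yp:=p(\cdot+y)-p$ and expand \eqref{mean} in the increments $\Delta_{\ep\xi_i}p_i$. A term with at least two increments is bounded by $Cu^{k-2}\ep^{2\alpha}$. For a term with one increment, we use the symmetry argument of K\"allberg and Seleznjev (2012). With $F:=\prod_{i'\ne i}p_{i'}$, it gives
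\[
\Ex\int F\,\Delta_{\ep\xi_i}p_i=-\frac12\Ex\int\Delta_{\ep\xi_i}F\;\Delta_{\ep\xi_i}p_i .
\]
Since $\|\Delta_yF\|_2\le Cu^{k-2}|y|^\alpha$, this term obeys the same bound. Hence $|\qe-q|\le C(u^{k-r}+u^{k-2}b^\kappa)$, and we take $u=b^{-\kappa/(r-2)}$. For $r=\infty$, take $u=K$.

(ii) For $b\asymp b_*$, we have $b^\gamma\asymp\tau_k\asymp n^{-k\gamma/(2\gamma+k-1)}$. If $r\ge2k-1$, apply Lemma \ref{lem:var}(ii) with exponent $2k-1$. If $r<2k-1$, then \eqref{R} implies
\begin{equation}\label{R2}
2\gamma(k-1)\le(2k-1)(1-k/r).
\end{equation}
The ratio of the second term in Lemma \ref{lem:var}(ii) to the first is then
\[
n^{k-1}b^{k-(2k-1)/r}\asymp b^{[(2k-1)(1-k/r)-2\gamma(k-1)]/k}=O(1).
\]

(iii) By (i) and Lemma \ref{lem:var}(iii), the bias is $o(\tau_k)=o(\sigma)$. So it suffices to prove \eqref{AN}. For $r\ge2k-2$, use Theorem \ref{th:main}(i). Otherwise, \eqref{R2} and $(k-2)(2k-1)\le2(k-1)^2$ give $\gamma(k-2)\le(k-1)(1-k/r)$. Since $b\le b_*$ eventually,
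\[
\omega_r^2/\tau_k^2=n^{k-2}b^{(k-1)(1-2/r)}\le b^{2[(k-1)(1-k/r)-\gamma(k-2)]/k}\le1,
\]
and Theorem \ref{th:main}(ii) applies.
\end{proof}

We turn to lower bounds. The dilation $p\mapsto t^dp(t\,\cdot)$ multiplies $q$ by $t^{d(k-1)}$. For small $t$, it maps the class with a large constant $K$ into the class with any prescribed constant. So we may take $K$ as large as we wish.

The next lemma uses moment matching, as in Lepski et al.\ (1999), with Poisson sampling and approximate normalization, as in Wu and Yang (2016); see also Goldenshluger and Lepski (2022a). Our priors perturb only a small fraction $\pi$ of the cells, which the $L_2$-condition permits, and they first differ in the $k$th moment. In the lemma, $b$ is the volume of a cell, and $\tau_k$ is computed from this $b$.

\begin{lemma}\label{lem:low}
Let $b,\pi\in(0,1)$ and $u\ge1$ depend on $\nb$, with $b^{-1/d}$ an integer. Suppose that, for some constants $A,\eta>0$,
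\begin{gather*}
b\ge n^{-A},\qquad nbu=O(n^{-\eta}),\qquad \pi/b\to\infty,\\
\pi u^2\le b^\kappa,\qquad \pi^{1/r}u\le1,\qquad \pi u^k\le2^{-k-2}\tau_k .
\end{gather*}
Then $\mc R_\nb\ge c\pi u^k$ for large $n$.
\end{lemma}

\begin{proof}
\emph{Step 1: the priors.} Fix an integer $M$ with $(4nbu)^M=o(b)$. Since $u=O(n^A)$, we can then fix an integer $M'\ge M+k$ with
\[
e_\nb:=(2u)^M(2nbu)^{M'-M}=o(b).
\]
There are probability measures $\mu_0,\mu_1$ on $[0,1]$ whose moments of orders $0,\ldots,M'$ agree, except that $\Delta:=\int t^kd(\mu_1-\mu_0)\ne0$. To find them, solve the Vandermonde system for a signed measure on $M'+1$ points, and normalize its positive and negative parts.

Choose $c_1,c_2\in(0,1)$ with $\Phi(c_1,c_2)\ne0$. Let $p_0$ be a smooth compactly supported density equal to $1/2$ on $[0,1]^d$. Let $\phi\ne0$ be smooth and supported inside $(0,1)^d$, with $0\le\phi\le1$. Divide the cube into $1/b$ equal cubic cells $D$, and let $\phi_D$ be $\phi$ rescaled to $D$. Under prior $i\in\{0,1\}$, take independent variables $t_D$, equal to $0$ with probability $1-\pi$ and drawn from $\mu_i$ otherwise. Put
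\[
h:=u\sum_Dt_D\phi_D,\qquad f_X:=p_0(1+c_1h),\qquad f_Y:=p_0(1+c_2h).
\]
Let $p_X:=f_X/m_X$ and $p_Y:=f_Y/m_Y$, where $m_X,m_Y\ge1$ are the total masses.

With probability tending to one, at most $2\pi/b$ of the $t_D$ are non-zero. Then $\|h\|_r\le2$ and
\[
\|\Delta_yh\|_2\le Cu\sqrt\pi\min(1,|y|b^{-1/d})\le C|y|^\alpha .
\]
So both densities belong to $H^{(\alpha)}_{2,r}(K)$ for a fixed large $K$.

\emph{Step 2: separation.} Each of $m_X$, $m_Y$, and $Z_j:=\int f_X^{k-j}f_Y^j$ is a constant plus $1/b$ independent terms. The term of $D$ is a polynomial in $t_D$ of degree at most $k$, vanishes at $0$, and is bounded by $Cbu^k$. Since $\pi u^k\le1$, the means of these sums are bounded. Their standard deviations are $O(u^k\sqrt{\pi b})=o(\pi u^k)$.

The means $\bar m_X,\bar m_Y$ are the same under both priors and tend to $1$. The two means of $Z_j$ differ only through the coefficient of $t_D^k$. Thus, under prior $i$,
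\[
q=\sum_ja_jm_X^{j-k}m_Y^{-j}Z_j=q^{(i)}+o_P(\pi u^k),
\]
where the non-random numbers $q^{(i)}$ satisfy
\[
q^{(1)}-q^{(0)}=2^{-k}\pi u^k\Delta\,\Phi(c_1/\bar m_X,c_2/\bar m_Y)\int\phi^k .
\]
The modulus of this difference is at least $c\pi u^k$.

\emph{Step 3: testing.} Observe independent Poisson processes with intensities $2nf_X$ and $2nf_Y$. With probability tending to one, they supply i.i.d.\ samples of sizes $n_1,n_2$ from $p_X,p_Y$. Under either prior, their restrictions to the cells are independent. The part outside the cube is independent of these and has a fixed law.

Consider one cell $D$, with the two processes merged into a marked process. Let $\mu$ and $\Ex_*$ be its intensity and expectation when $t_D=0$, so that $\mu$ has mass $2nb$. Let $\varphi$ equal $c_1\phi_D$ or $c_2\phi_D$, according to the mark. The likelihood ratio of $t_D=t$ to $t_D=0$ is
\[
\ell(t)=\exp\Big(-tu\int\varphi\,d\mu\Big)\prod_x(1+tu\varphi(x)),
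\]
with the product over the $N$ points in the cell. Its coefficient of $t^k$ is $\ell_k=u^kI_k(\varphi^{\otimes k})/k!$, so $\Ex_*\ell_k^2\le(2nbu^2)^k$.

The mixture likelihoods $\Lambda_i=1-\pi+\pi\int\ell\,d\mu_i$ are at least $1/2$ for large $n$. On $\{N\le M\}$, replace the exponential by its Taylor polynomial of degree $M'-M$. This changes $\ell$ by at most $e_\nb$. It leaves a polynomial of degree at most $M'$ with the same coefficient $\ell_k$. Hence
\[
|\Lambda_1-\Lambda_0|\le\pi|\ell_k|+2e_\nb\quad\text{on }\{N\le M\}.
\]
Under either prior, $P(N>M)\le(4nbu)^M=o(b)$. Therefore
\[
\Ex_*(\sqrt{\Lambda_1}-\sqrt{\Lambda_0})^2\le\pi^2(2nbu^2)^k+o(b).
\]
Summing over cells bounds the squared Hellinger distance between the two mixtures by $2^k(\pi u^k/\tau_k)^2+o(1)\le1/16$. So the two error probabilities of any test add up to at least $3/4$. By Steps 1 and 2, an estimator with maximal risk below a sufficiently small multiple of $\pi u^k$ would give a test for which this sum is below $1/2$. This proves the lemma.
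\end{proof}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
We first show that $\mc R_\nb\ge cn^{-1/2}$ in all cases. Take $c_1,c_2$ as in Lemma \ref{lem:low}. Let $p_X,p_Y$ be mixtures of a standard normal density and a narrow normal density $p_*$, with weights $c_1,c_2$ on $p_*$. As its variance decreases, $q\sim\Phi(c_1,c_2)\int p_*^k$, so we can fix such a pair with $q\ne0$. Dilation by $1+cn^{-1/2}$ changes $q$ by order $n^{-1/2}$. It changes each density by $O(cn^{-1/2})$ in Hellinger distance. For small $c$, Le Cam's two-point bound gives the claim.

(i) The upper bound is Theorem \ref{th:rate}(ii), once \eqref{R} is checked. This is clear for $r=\infty$. If $\kappa(2r-k)<r-2$, then $\kappa<1-2/r$, and Remark 1(ii) applies. For $k=2$, we can increase $r$ as in that remark without changing $\gamma=\kappa$.

For the lower bound, we may assume that $\gamma<1/2$, since otherwise $\nu=1/2$. Apply Lemma \ref{lem:low} with $b\asymp b_*$ and a small $c>0$. If $k=2$ or $r=\infty$, take $u=1$ and $\pi=cb^\kappa$; the conditions hold because $\kappa<1/2$. Otherwise, take
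\begin{equation}\label{choice}
u=b^{-\kappa/(r-2)},\qquad \pi=cu^{-r}.
\end{equation}
Then $\pi/b\to\infty$ because $\kappa r<r-2$. Also, $nbu$ decreases as a power of $n$, since
\begin{equation}\label{equiv}
\frac k{2\gamma+k-1}>\frac{r-2}{r-2-\kappa}\quad\Longleftrightarrow\quad\kappa(2r-k)<r-2 .
\end{equation}
In both cases, $\pi u^k=cb^\gamma$ and $b^\gamma\asymp\tau_k\asymp n^{-\nu}$.

(ii) Here $k\ge3$ and $r<\infty$. If $\kappa\ge1$, then \eqref{emb} lets us take $r$ so large that $\gamma>1/2$ and \eqref{R} holds. Theorem \ref{th:rate}(ii) then gives the rate $n^{-1/2}$. From now on, let $\kappa<1$, fix a small $\eta>0$, and put
\[
r_*:=\frac2{1-\kappa},\qquad \theta(r):=\frac{\kappa(r-k)}{r-2-\kappa}.
\]

\emph{Lower bound.} If $r>r_*$, use \eqref{choice} with $b\asymp n^{-(1+\eta)(r-2)/(r-2-\kappa)}$. Then $nbu\asymp n^{-\eta}$ and $\pi/b\to\infty$. The inequalities in \eqref{equiv} now fail, so $b=o(b_*)$ and $\pi u^k=o(\tau_k)$. Lemma \ref{lem:low} gives $\mc R_\nb\ge cn^{-(1+\eta)\theta(r)}$.

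If $r\le r_*$, apply this bound to the smaller class with exponent $r'>r_*$, and let $r'\downarrow r_*$. For $r'$ near $r_*$, that class falls under (ii), because $\kappa(2r_*-k)>\kappa r_*=r_*-2$.

\emph{Upper bound.} We use finer histograms for larger values of the densities. Write $\mathbf p:=(p_X,p_Y)$. Let $\chi:R^2\to[0,1]$ be smooth, with $\chi(z)=1$ for $|z|\le1$ and $\chi(z)=0$ for $|z|\ge2$. Let $u_*\asymp n^{\kappa/(r-2-\kappa)}$ be a power of $2$. Put
\[
F_1:=\Phi\chi,\qquad F_u(z):=\Phi(z)\big(\chi(z/u)-\chi(2z/u)\big),\quad u=2,4,\ldots,u_* .
\]
Then $|q-\sum_u\int F_u(\mathbf p)|\le Cu_*^{k-r}$. The functions $\tilde F_u(z):=u^{-k}F_u(uz)$ vanish at $0$ and for $|z|\ge2$, and their derivatives are bounded uniformly in $u$. For $u\ge2$, they also vanish for $|z|\le1/2$.

At level $u$, use a cubic grid with cell volume $b_u:=\lambda/(nu)$, where $\lambda:=n^\eta$. Let $\mathbf p_u$ consist of the cell averages of $\mathbf p$. In the Taylor expansion of $F_u(\mathbf p)$ at $\mathbf p_u$, the linear term integrates to zero on each cell. Thus
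\[
\Big|\int F_u(\mathbf p)-\int F_u(\mathbf p_u)\Big|\le Cu^{k-2}\|\mathbf p-\mathbf p_u\|_2^2\le Cu^{k-2}b_u^\kappa\le Cn^{-\theta(r)+\kappa\eta}.
\]

Fix an integer $L$ with $\lambda^{-L}\le u_*^{-r}/n$, and put $N:=\lfloor\min(n_1,n_2)/(2L)\rfloor$. For $i=1,\ldots,2L$, let $\hat{\mathbf p}_{u,i}$ be the pair of histograms on this grid from the first $iN$ observations of each sample. As in the generalized jackknife (Schucany et al., 1971), choose weights $e_i$ with $\sum_ie_i=1$ and $\sum_ie_ii^{-j}=0$ for $1\le j<2L$. Define
\[
\hat q:=\sum_u\sum_ie_iT_{u,i},\qquad T_{u,i}:=\int F_u(\hat{\mathbf p}_{u,i}).
\]

In a fixed cell, let $z:=\mathbf p_u/u$ and $\hat z_i:=\hat{\mathbf p}_{u,i}/u$. The coordinates of $\hat z_i$ are independent scaled binomial variables, and $\Ex\hat z_i=z$. Their cumulants of order $j\ge2$ equal $i^{1-j}$ times a quantity that is $O(|z|\lambda^{1-j})$ and does not depend on $i$. So the central moments of orders $1,\ldots,2L-1$ are polynomials in $1/i$ of degree below $2L$ without constant term. Moreover,
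\begin{equation}\label{mom}
\Ex|\hat z_i-z|^{2L}\le C(|z|+|z|^L)\lambda^{-L}.
\end{equation}
It follows that
\[
\Big|\sum_ie_i\Ex\tilde F_u(\hat z_i)-\tilde F_u(z)\Big|\le C|z|\lambda^{-L}.
\]
For $|z|\le4$, this is Taylor's formula, since the weights cancel the central moments. For $|z|>4$, use $\tilde F_u(z)=0$, and bound $P(|\hat z_i-z|\ge|z|/2)$ by \eqref{mom}. Summing over cells, $\sum_ie_iT_{u,i}$ estimates $\int F_u(\mathbf p_u)$ with bias at most $Cu^{k-1}\lambda^{-L}\le C/n$.

Leaving one observation uncounted changes $T_{u,i}$ by at most $Cu^{k-1}/n$. For $u\ge2$, there is no change unless $|\hat z_i|\ge1/2$ in the cell of that observation. The cells with $|z|>1/4$ have total probability at most $Cu^{1-r}$, by the $L_r$-bound. Given that the observation lies in another cell, the event $|\hat z_i|\ge1/2$ has probability $O(\lambda^{-L})$, by \eqref{mom} and the fact that one observation adds $O(1/\lambda)$ to $\hat z_i$. The Efron--Stein inequality therefore gives $\Var(T_{u,i})\le Cu^{2k-1-r}/n$.

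There are $O(\log n)$ levels, and $u_*^{k-r}\asymp n^{-\theta(r)}$. Hence, for every finite $r>k$,
\[
\big(\Ex(\hat q-q)^2\big)^{1/2}\le C\log n\,\Big(n^{-\theta(r)+\kappa\eta}+n^{-1/2}+n^{-\theta(r)}(u_*^{r-1}/n)^{1/2}\Big).
\]
If $r\ge r_*$, then $u_*^{r-1}=O(n)$, which gives the required exponent. If $r<r_*$, use \eqref{emb} to apply the bound with $r'\uparrow r_*$; the exponent of $n$ in $u_*^{r'-1}/n$ then tends to zero. Since $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{test}]
Theorem \ref{th:main}(i) gives \eqref{AN}. Under $H_0$, all means in \eqref{mean} coincide and $\sum_ja_j=0$, so $\qe=0$. Otherwise $D_k>0$ by strict convexity. Then Theorem \ref{th:cons} and \eqref{AN} give $\hat D_{k,\nb}\prob D_k$ and $w_\nb\prob0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ent}]
By Theorem \ref{th:cons} and the mean value theorem,
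\[
(k-1)\Qt_{\kb,\nb}(H_{\kb,\nb}-h_\kb)=-(\Qt_{\kb,\nb}-q_\kb)(1+o_P(1)).
\]
Now apply Theorem \ref{th:rate}(iii).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basu, A., Harris, I.R., Hjort, N.L., Jones, M.C., 1998, Robust and efficient estimation by minimising a density power divergence, Biometrika 85, 549--559.

Bhattacharya, R.N., Ghosh, J.K., 1992, A class of $U$-statistics and asymptotic normality of the number of $k$-clusters, J.\ Multivariate Anal.\ 43, 300--330.

Bickel, P.J., Ritov, Y., 1988, Estimating integrated squared density derivatives: sharp best order of convergence estimates, Sankhy\=a A 50, 381--393.

Birg\'e, L., Massart, P., 1995, Estimation of integral functionals of a density, Ann.\ Statist.\ 23, 11--29.

D\"obler, C., Peccati, G., 2019, Quantitative CLTs for symmetric $U$-statistics using contractions, Electron.\ J.\ Probab.\ 24; arXiv:1802.00394.

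Dynkin, E.B., Mandelbaum, A., 1983, Symmetric statistics, Poisson point processes, and multiple Wiener integrals, Ann.\ Statist.\ 11, 739--745.

Goldenshluger, A., Lepski, O., 2022a, Minimax estimation of norms of a probability density: I. Lower bounds, Bernoulli 28; arXiv:2008.10979.

Goldenshluger, A., Lepski, O., 2022b, Minimax estimation of norms of a probability density: II. Rate-optimal estimation procedures, Bernoulli 28; arXiv:2008.10987.

Jammalamadaka, S.R., Janson, S., 1986, Limit theorems for a triangular scheme of $U$-statistics with applications to inter-point distances, Ann.\ Probab.\ 14, 1347--1358.

K\"allberg, D., Leonenko, N., Seleznjev, O., 2012, Statistical inference for R\'enyi entropy functionals, Lecture Notes in Comput.\ Sci.\ 7260, 36--51.

K\"allberg, D., Seleznjev, O., 2012, Estimation of entropy-type integral functionals, arXiv:1209.2544.

Kerkyacharian, G., Picard, D., 1996, Estimating nonquadratic functionals of a density using Haar wavelets, Ann.\ Statist.\ 24, 485--507.

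Lachi\`eze-Rey, R., Peccati, G., 2013, Fine Gaussian fluctuations on the Poisson space II: rescaled kernels, marked processes and geometric $U$-statistics, Stochastic Process.\ Appl.\ 123, 4186--4218.

Last, G., Penrose, M.D., Schulte, M., Th\"ale, C., 2014, Moments and central limit theorems for some multivariate Poisson functionals, Adv.\ Appl.\ Probab.\ 46, 348--364; arXiv:1205.3033.

Lee, A.J., 1990, $U$-Statistics: Theory and Practice, Marcel Dekker, New York.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999, On estimation of the $L_r$ norm of a regression function, Probab.\ Theory Related Fields 113, 221--253.

Penrose, M., 2003, Random Geometric Graphs, Oxford University Press, Oxford.

Schucany, W.R., Gray, H.L., Owen, D.B., 1971, On bias reduction in estimation, J.\ Amer.\ Statist.\ Assoc.\ 66, 524--533.

Tchetgen, E., Li, L., Robins, J., van der Vaart, A., 2008, Minimax estimation of the integral of a power of a density, Statist.\ Probab.\ Lett.\ 78, 3307--3311.

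Wang, Q., Lindsay, B., 2014, Variance estimation of a general $U$-statistic with application to cross-validation, Statist.\ Sinica 24, 1117--1141.

Wu, Y., Yang, P., 2016, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans.\ Inform.\ Theory 62, 3702--3720.

}
\end{document}
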